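# A Dichotomy for Linear-Time Approximation of Clustering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which cost functions admit linear-time approximation schemes for clustering. We consider all costs that are a power of a polynomial in the point and the center, with points and centers ranging over fixed semialgebraic sets. The answer depends only on single clusters of constant size. Say that a cost has the *Candidate Property* if any constant number of points have a constant-size list of centers that contains a near-optimal center for every weighting of these points. If the property holds, then $n$ weighted points, or $n$ records with several attributes, can be clustered within a factor $1+\varepsilon$ of optimal in randomized $O(n)$ time, for fixed $k$ and $\varepsilon$. If it fails, approximating the problem for records is W[1]-hard. One consequence is a linear-time approximation scheme for fitting $k$ circles or spheres to arbitrary real points under the Euclidean distance.

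## 1 Introduction

Many tasks in data analysis ask for $k$ models that together explain a data set. Each item chooses the model that suits it best, and the total error is minimized. When the models are points, this is $k$-means or $k$-median clustering. In statistics and computer vision they may instead be regression functions, flats, circles, ellipses or rigid motions. In fixed dimension, enumeration approximates these problems in time $n^{O(k)}$ or $n^{g(k,\varepsilon)}$. The question is when the exponent can be brought down to one.

Kumar, Sabharwal and Sen [16] approached this question through properties of the cost function. They obtained linear time when a constant-size random sample of a cluster yields a constant number of candidate centers, one of them nearly optimal, and a further tightness condition holds. This sampling condition is not necessary. It already fails for lines, because a single unsampled point may determine the direction of the best line. We show that for a large class of costs, a much weaker form of it is the exact dividing line.

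### 1.1 Related work

Ackermann, Blömer and Sohler [2] showed that a sampling condition alone suffices, even for nonmetric costs. Abbasi et al. [1] gave parameterized approximation schemes for metrics of bounded scatter dimension. Feldman and Langberg [11] construct coresets for costs of small total sensitivity. All of these conditions are sufficient ones, and we know of no earlier criterion with a matching hardness theorem.

Coresets cannot provide such a criterion. Har-Peled [14] showed that they do not exist for covering points by two slabs in $\Re^3$. The constructions for flats of Edwards and Varadarajan [10], Varadarajan and Xiao [22] and Tukan et al. [21] therefore assume bounded integer coordinates, and Bentert et al. [7] ask about the parameterized approximability of the general case. For a single circle or sphere, Har-Peled [15] gave a linear-time approximation scheme. We know of none for $k$ spheres.

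| Condition on the cost | Result | Reference |
|---|---|---|
| sampling and tightness | linear time, any dimension | Kumar et al. [16] |
| sampling | linear time | Ackermann et al. [2] |
| small total sensitivity | small coresets | Feldman and Langberg [11] |
| bounded algorithmic scatter dimension | $g(k,\varepsilon)\,n^{O(1)}$ time | Abbasi et al. [1] |
| Candidate Property | linear time; W[1]-hard for records without it | this paper |

Figure 1: General conditions for approximation schemes.

### 1.2 Our results and techniques

We study the costs that can be *linearized*, as in the shape-fitting work of Agarwal, Har-Peled and Varadarajan [3]. Let $\mathcal C_m(f,k)$ be the problem of clustering records of size $m$ under the cost $f$. The case $m=1$ is ordinary weighted clustering. Precise definitions are in Section 2.

**Theorem 1.1.** *Let $f$ be a linearizable cost.*

*(a) If $f$ has the Candidate Property, then for all $k,m,\varepsilon$, a $(1+\varepsilon)$-approximate solution to $\mathcal C_m(f,k)$ can be found with probability at least $2/3$ in time $g(k,m,\varepsilon)\cdot n$.*

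*(b) Otherwise there is a constant $m$ for which approximating $\mathcal C_m(f,k)$ within a factor $1+\varepsilon$ is W[1]-hard with parameter $k+1/\varepsilon$.*

The number of operations in (a) does not depend on the coordinates or weights. Part (a) covers mixed regression, flats and rigid motions, and a slight extension covers spheres under the true Euclidean distance. Part (b) covers the determinant criterion, direct ellipse fitting and rank-one regression. Unlike [16], we treat the dimension as a constant, and $g$ depends on $f$.

The algorithm first computes a constant number of solutions, each nearly optimal apart from a few outliers. Reweighting in the manner of Clarkson [8] ensures that no item is an outlier more than a few times. The main difficulty is to merge these solutions into one with no outliers. We may not average centers, since the set of allowed centers need not be convex.

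We therefore study the orders of magnitude of the costs that one center can achieve simultaneously. They form a polyhedral set. The Candidate Property forces each facet of this set to involve only one of the solutions being merged, and this produces the merged center. When the property fails, some facet couples two costs. A center can then encode an integer, which gives the hardness result.

Section 2 defines the problems, Section 3 proves the merging theorem, and Section 4 gives the algorithm. Section 5 proves hardness. Sections 6 to 8 contain applications.

## 2 Clustering Problems

**Definition 2.1.** *A* linearizable cost *is a function $f(y,x)=|\langle y,x\rangle|^z$ on $Y\times X$, where $z>0$ is rational and $X,Y\subseteq\Re^D$ are semialgebraic sets defined over $\mathbb Q$. The set $X$ of* centers *is closed and nonempty. The set $Y$ of* points *spans $\Re^D$ and is closed under nonnegative scaling.*

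Every cost $|P(p,c)|^z$, with $P$ a polynomial on semialgebraic domains, takes this form. Separate the monomials in $p$ from those in $c$, restrict to the span of the lifted points, and take the closure of the lifted centers. Taking the closure changes no infimum, and it adds no centers in our examples. Scaling a point is the same as weighting it.

For a finite set $Q\subseteq Y$ with weights $w_y\ge0$, write $f(Q,x)=\sum_y w_yf(y,x)$.

**Definition 2.2.** *A* record *of size $m$ is a tuple $(Q_1,\dots,Q_m)$ of weighted sets, each of at most $m$ points. Its cost under $(x_1,\dots,x_m)\in X^m$ is $\sum_i f(Q_i,x_i)$. Given $n$ records, $\mathcal C_m(f,k)$ asks for $k$ elements of $X^m$ minimizing the total cost when every record uses the best of them. The infimum is denoted by $\mathtt{OPT}$.*

Summing over attributes is how $k$-means in several dimensions arises from $k$-means on a line. Some such operation is needed in Theorem 1.1(b). For example, the cost $at+b/t$ of a point $(a,b)\in\Re^2_{\ge0}$ under a center $t>0$ fails the property below. Yet its ordinary clustering problem is solved by dynamic programming in the order of $b/a$.

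> ***Candidate Property:*** For every $s$ and $\varepsilon>0$ there is an $N$ such that every set $R$ of at most $s$ points has a set $\mathtt{core}(R)$ of at most $N$ centers satisfying
> $$\min_{c\in\mathtt{core}(R)}f(Q,c)\le(1+\varepsilon)\inf_{x\in X}f(Q,x)$$
> for every weighting $Q$ of $R$.

In the language of [9], this asks for approximate convex Pareto sets of constant size. A Random Sampling Procedure in the sense of [16] whose output depends only on the sample implies the property: take the union of its outputs over all samples from $R$.

We use the real RAM with root finding. A first-order formula of constant size over the reals can then be solved in constant time [6]. The hardness results are in the Turing model, with algebraic inputs of bounded degree.

We need the following standard form of sparsification.

**Lemma 2.3.** *For every $\varepsilon>0$ there is an $s$ with the following property. For any weighted set $Q$ and numbers $q(y)\ge0$, there is a weighting $Q'$ of at most $s$ points of $Q$ such that $\sum w'_yq(y)=\sum w_yq(y)$, and $f(Q',x)$ is within a factor $1+\varepsilon$ of $f(Q,x)$ for all $x\in\Re^D$.*

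*Proof.* We may assume that the weights are positive and that $Q$ spans the space. The function $\rho(x)=f(Q,x)^{1/\max(1,z)}$ is subadditive and homogeneous of degree $\zeta=\min(1,z)$. By a volume argument, $\{\rho=1\}$ has a $\delta$-net $\mathcal N$ with respect to $\rho$ of size at most $(3/\delta)^{D/\zeta}$.

Carathéodory's theorem for cones gives a $Q'$ with at most $|\mathcal N|+1$ points that preserves $\sum w_yq(y)$ and all values on $\mathcal N$. Define $\rho'$ from $Q'$, and let $\rho^*$ be its maximum on $\{\rho=1\}$. Then $|\rho'-1|\le\delta\rho^*$ on this set. Hence $\rho^*\le1/(1-\delta)$, and a small $\delta$ gives the lemma. □

## 3 Merging Centers

We show that any long list of centers contains many that can be merged. The merged center serves every point about as well as the $h$-th best of them does, for a constant $h$. For sets of indices, $I<I'$ means that all of $I$ precedes all of $I'$.

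### 3.1 Two Tools

The first tool is a Ramsey-type theorem.

**Fact 3.1** (Pór [19, Theorem 1.3]). *Fix $r\ge2$, $q>1$ and $t$. Every sufficiently long sequence in $\Re^r$, any $r$ terms of which are linearly independent, has a subsequence of length $t$ with the following form in some basis. All coordinates are positive, and for any two coordinates, one of their two ratios grows by a factor greater than $q$ at every step.*

**Lemma 3.2.** *Fix $t$. For every sufficiently long sequence $x_1,x_2,\dots$ in $\Re^D$ there are a basis $e_1,\dots,e_D$ and blocks of indices $B_1<\dots<B_t$ such that each block $B$ has a term $x_B=\sum_i\lambda_i^Be_i$ satisfying*
$$\sum_i|\lambda^B_i\langle y,e_i\rangle|\le2D\max_{l\in B}|\langle y,x_l\rangle|\qquad\text{for all }y\in\Re^D .$$

*Proof.* Greedily choose terms in general position. If this stops early, many terms lie in a proper subspace, and we restart there. This gives a long subsequence in general position within its span. Apply Fact 3.1 with $q=4D^2$, unless the span has dimension at most one, and extend the basis to $\Re^D$. Pass to a subsequence on which the absolute value of each coordinate is monotone.

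Fix $y$, and expand $\langle y,x_l\rangle$ into its $D$ coordinate terms. Two nonzero terms are within a factor $2D$ of each other for at most one $l$. So for all but fewer than $D^2$ indices, one term dominates, and every term has absolute value at most $2|\langle y,x_l\rangle|$.

Take blocks of $2D^2+1$ consecutive indices, and let $x_B$ be the middle vector. By monotonicity, each of its coordinate terms is bounded by the corresponding term at all $D^2$ indices on one side. One of those indices is not exceptional. □

The second tool describes orders of magnitude. Let $\mathbb K$ be a nonprincipal ultrapower of $\Re$ indexed by the integers. It satisfies the same first-order statements as $\Re$. We use the following principle, which holds because a semialgebraic subset of $\mathbb K$ is a finite union of intervals.

> **Underspill:** A semialgebraic condition on $K\in\mathbb K$ that holds for all infinite $K>0$ holds for all sufficiently large integers $K$.

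Identify two positive elements of $\mathbb K$ when their ratio is neither infinite nor infinitesimal. Let $[u]$ be the class of $u$, and apply this notation to vectors coordinatewise. The classes, ordered by size, form a divisible ordered abelian group $\Gamma$, with $[uv]=[u]+[v]$. A subset of $\Gamma^r$ is *semilinear* if it is a finite Boolean combination of sets $\{L\ge0\}$, where $L$ is an affine form with integer coefficients and constant term in $\Gamma$. Slices and projections of semilinear sets are semilinear.

**Fact 3.3** (see Allamigeon, Gaubert and Skomra [4]). *In a real closed field with a nontrivial convex valuation, the valuation maps semialgebraic sets to semilinear sets. In particular, $\{[u]:u\in U\}$ is semilinear for every semialgebraic $U\subseteq\mathbb K_{>0}^r$.*

Let $\Omega\subseteq\Gamma^r$ be semilinear and upward closed, with closure $\bar\Omega$. A point that is strictly above a point of $\bar\Omega$ in every coordinate is also strictly above a point of $\Omega$, and so lies in $\Omega$. Let $\mathcal B$ be either $\Gamma^r$ or an open orthant $\{\xi:\xi<\xi^*\}$. Let $L$ be one of the forms defining $\Omega$, or its negative. We call $L$ a *wall* if $\bar\Omega$ coincides with $\{L\ge0\}$ near some point of $\mathcal B\cap\{L=0\}$. Walls have nonnegative coefficients.

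**Lemma 3.4.** *If every wall has the same sign at two points of $\mathcal B$, then both or neither lie in $\bar\Omega$.*

*Proof.* For fixed integer coefficients, this is a first-order statement about the constant terms. The theory of nontrivial divisible ordered abelian groups is complete, so we may take $\Gamma=\Re$.

Since $\Omega$ is upward closed, $\bar\Omega$ is the closure of a union of open cells of the defining arrangement. Consider a generic segment within $\mathcal B$ and within one open cell of the arrangement of walls. It crosses one hyperplane at a time, and none of these is a wall. So membership in $\bar\Omega$ does not change along it. Thus, within $\mathcal B$, the set $\bar\Omega$ is a union of closed cells of the arrangement of walls. □

### 3.2 Merging up to a Constant Factor

For the rest of Section 3, assume the Candidate Property. Given a basis $e_1,\dots,e_D$ and $u\in\Re^D_{>0}$, define
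$$Y(u)=\Big\{y\in Y:\sum_iu_i|\langle y,e_i\rangle|\le1\Big\},\qquad H_u(x)=\sup_{y\in Y(u)}|\langle y,x\rangle| .$$
The function $H_u$ is nonincreasing in $u$, and $H_{tu}=H_u/t$. Choose $y_1,\dots,y_D\in Y(u)$ whose determinant is, in absolute value, at least half the supremum. By Cramer's rule,
$$\max_i|\langle y_i,x\rangle|\le H_u(x)\le2D\max_i|\langle y_i,x\rangle|.\tag{1}$$
We call these points a *spanner* for $u$. Dividing them by $t$ gives a spanner for $tu$.

**Lemma 3.5.** *For every $s$ and $\varepsilon>0$ there is an integer $K\ge s$ with the following property. Take any basis, any weighted set $S$ of at most $s$ points, and any $u^1,\dots,u^K\in\Re^D_{>0}$. Suppose that for each $l$, some center $x$ has $f(S,x)\le1$ and $H_{u^l}(x)\le1$. Then some center $c$ has $f(S,c)\le1+\varepsilon$, and has $H_{u^l}(c)\le K$ for $s$ different indices $l$.*

*Proof.* Otherwise, take a counterexample for each $K$ and form the ultraproduct. We get a basis, a set $S$ and vectors $u^1,u^2,\dots$ over $\mathbb K$ that satisfy the hypothesis. No center with $f(S,c)\le1+\varepsilon$ has finite $H_{u^l}(c)$ for $s$ indices.

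Let $\Omega\subseteq(\Gamma^D)^s$ consist of the tuples $([v_1],\dots,[v_s])$ that have a *witness*. A witness is a center $x$ such that all $H_{v_j}(x)$ are finite, and $1+\varepsilon-f(S,x)$ is positive and not infinitesimal. The set $\Omega$ is upward closed. It is semilinear by Fact 3.3, being the slice $[\eta]=0$ of the image of
$$\{(v_1,\dots,v_s,\eta):\ \exists x\in X,\ f(S,x)\le1+\varepsilon-\eta,\ H_{v_j}(x)\le1\text{ for all }j\}.$$

Take $\mathcal B$ to be the whole space. We claim that each wall involves only one of the $s$ vectors. Suppose instead that a wall at $([v_1],\dots,[v_s])$ has coefficient sums $n_1,n_2>0$ on the first two. Take an infinite $\omega$ with $[\omega]$ sufficiently small. For real $r,r'\in(0,1)$, put
$$V(r,r')=(\log\omega)\cdot(\omega^{rn_2}v_1,\ \omega^{-r'n_1}v_2,\ v_3,\dots,v_s).$$
The factor $\log\omega$ is infinite, but smaller than every positive real power of $\omega$. Hence $[V(r,r)]\in\Omega$, while $[V(r,r')]\notin\Omega$ for $r<r'$.

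For each $r$, choose a witness $x_r$ for $V(r,r)$. Choose an integer $t$ that bounds its $s$ values of $H$ and satisfies $f(S,x_r)\le1+\varepsilon-1/t$. There are uncountably many $r$, so a single $t$ serves infinitely many of them. For each of these, let $Q_r$ be $S$ together with spanners for the $s$ vectors of $V(r,r)$, each spanner point having weight $1/(3sDt^{z+1})$. Then
$$f(Q_r,x_r)\le1+\varepsilon-\tfrac{2}{3t}.$$
We take these spanners to be multiples of fixed spanners for $v_1,\dots,v_s$. All the $Q_r$ are then weightings of one set $R$ of at most $s+sD$ points.

The Candidate Property holds over $\mathbb K$. With a small enough real accuracy, it gives centers $c_r$ from a finite set with $f(Q_r,c_r)\le1+\varepsilon-1/(3t)$. By (1), $c_r$ is a witness for $V(r,r)$. Now $c_r=c_{r'}$ for some $r<r'$, and this center is a witness for $V(r,r')$. This contradiction proves the claim.

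Every diagonal point $([u^l],\dots,[u^l])$ lies in $\Omega$. Choose $s$ indices $l_1,\dots,l_s$ whose diagonal points give the same signs to all walls. By the claim, $([u^{l_1}],\dots,[u^{l_s}])$ gives these signs too. It therefore lies in $\bar\Omega$, by Lemma 3.4. So for every infinite $K$, some center has $f(S,c)\le1+\varepsilon$ and all $H_{u^{l_j}}(c)\le K$. By underspill this holds for a finite $K$, a contradiction. □

### 3.3 The Merging Theorem

We now remove the constant factor. The idea is that a point served well by a short stretch of centers can usually be replaced by a nearby point served well by a longer stretch. The replacement can then be placed in the set $S$ of Lemma 3.5.

**Lemma 3.6.** *For every $s$ and $\varepsilon>0$ there are $T$ and $N$ with the following property. For any centers $x_1,\dots,x_T$, there are nonempty sets of indices $I_1<\dots<I_s$ and a set $C$ of at most $N$ centers such that, for all $y_1,\dots,y_s\in Y$,*
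$$\min_{c\in C}\sum_jf(y_j,c)\le(1+\varepsilon)\sum_j\max_{l\in I_j}f(y_j,x_l).$$

*Proof.* Let $\delta$ be small in terms of $\varepsilon$ and $z$. Take $K$ from Lemma 3.5 for $(s,\delta)$, and put $\delta'=\delta/(3DK)$. Let $\nu$ be such that the unit ball of every norm on $\Re^D$ splits into $\nu$ pieces of diameter at most $\delta'$. Let $\Delta$ be a large integer, chosen below. Apply Lemma 3.2, and make its blocks, in order, the leaves of a complete $\Delta$-ary tree of depth $\nu+1$. Identify a node with the set of indices below it.

Fix $\tau>0$. For a node $I$, let
$$Y_I=\{y\in Y:\ \|y\|\le1/\tau,\ |\langle y,x_l\rangle|\le1\text{ for all }l\in I\}.$$
Let $\|\cdot\|_I$ be the norm whose unit ball is the closed convex hull of $Y_I\cup-Y_I$. For a leaf $B$, let $u^B_i$ exceed $|\lambda_i^B|$ by a sufficiently small amount. Then $H_{u^B}(x_B)\le1$, and Lemma 3.2 gives $Y_B\subseteq3D\cdot Y(u^B)$. Consequently,
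$$H_{u^B}(c)\le K\quad\Longrightarrow\quad|\langle v,c\rangle|\le3DK\|v\|_B\ \text{ for all }v.\tag{2}$$

Let $I$ be a node with parent $J$, and let $B\subseteq I$ be a leaf. Call $I$ *stable for $B$* if every point of $Y_I$ is within distance $\delta'$ of a point of $Y_J$ in the norm $\|\cdot\|_B$. Along the path from the root to $B$, the sets $Y_I$ increase inside the unit ball of this norm. Each unstable step reaches a new piece, so at most $\nu$ steps are unstable.

It follows that there is a node $J$ each of whose children $I$ is stable for some leaf $B(I)\subseteq I$. Otherwise we could always descend to a child that is unstable for all its leaves, and obtain $\nu+1$ unstable steps.

Choose a $\delta'$-net $Y'\subseteq Y_J$ in the norm $\|\cdot\|_J$, with at most $\nu$ points. For a child $I$ we have $\|\cdot\|_{B(I)}\le\|\cdot\|_J$. So each point of $Y_I$ is within $2\delta'$ of $Y'$ in the norm $\|\cdot\|_{B(I)}$.

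Fix a finite set $\mathcal W$ of probability vectors in $\Re^s$ such that every probability vector is at most $(1+\delta)w'$ for some $w'\in\mathcal W$. Let $\mathcal S$ consist of all $s$-tuples from $Y'$ with weights from $\mathcal W$. Its size is bounded independently of $\Delta$. Moreover, $f(S,x_l)\le1$ for all $S\in\mathcal S$ and $l\in J$.

Call $s$ children of $J$ *good for $S$* if some center $c_S$ has $f(S,c_S)\le1+\delta$ and $H_{u^{B(I)}}(c_S)\le K$ for each of them. By Lemma 3.5, any $K$ children include $s$ that are good for $S$. If $\Delta$ is large enough, some children $I_1<\dots<I_s$ are good for every $S\in\mathcal S$. Otherwise we could color each $s$-set by an $S$ for which it fails and apply Ramsey's theorem. Put $C=\{c_S:S\in\mathcal S\}$.

Let $y_j\in Y_{I_j}$, and let $w$ be a probability vector. Choose nearby points $y'_j\in Y'$ and weights $w'\in\mathcal W$, forming a set $S$. By (2) and the choice of $\delta$,
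$$\sum_jw_jf(y_j,c_S)\le(1+\delta)\sum_jw'_j\big(|\langle y'_j,c_S\rangle|+2\delta\big)^z\le1+\varepsilon.\tag{3}$$

Now let $\tau\to0$ along a sequence on which the chosen nodes and leaves are fixed. The centers stay bounded by (2), so we may assume that they converge in $X$. For the limit set $C$, some center satisfies the bound in (3) whenever $\max_{l\in I_j}f(y_j,x_l)\le1$ for all $j$. For arbitrary $y_j$, take $m_j>\max_{l\in I_j}f(y_j,x_l)$. Apply this bound to the points $y_j/m_j^{1/z}$ with weights proportional to $m_j$, and let the $m_j$ decrease to these maxima. □

**Theorem 3.7** (Merging Theorem). *For every $\varepsilon>0$ there is an $h$ such that, for every $M_0\ge h$, there are $T$ and $N$ with the following property. For any centers $x_1,\dots,x_T$, there are a set $M$ of $M_0$ indices and a set $C$ of at most $N$ centers such that every weighted set $Q$ satisfies*
$$\min_{c\in C}f(Q,c)\le(1+\varepsilon)\sum_{y\in Q}w_y\,q(y).\tag{4}$$
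*Here $q(y)$ is the $h$-th smallest of the numbers $f(y,x_l)$, $l\in M$.*

*Proof.* Take $s$ from Lemma 2.3, let $T_0$ be the length required by Lemma 3.6, and put $h=sT_0$. Color each set of $T_0$ indices by the positions that its sets $I_1,\dots,I_s$ occupy within it. By Ramsey's theorem there is a large homogeneous set. Form $M$ from it, leaving $T_0$ unused indices before, between and after the elements of $M$.

Any sets $I_1<\dots<I_s$ in $M$ of the prescribed sizes can be padded with unused indices so that they occupy the prescribed positions. Hence they satisfy Lemma 3.6 with some bounded set of centers. Let $C$ be the union of these sets.

Given $Q$, replace it by the set $Q'$ of Lemma 2.3, padded with zero vectors to $s$ points. Each point $y$ has $h$ indices at which its cost is at most $q(y)$. Scan $M$ from the left. Whenever an unserved point has met $T_0$ of its indices since the last stop, stop and give it those indices. Each stop passes at most $T_0$ indices of any other unserved point, so all $s$ points are served. Shrink their sets to the prescribed sizes and apply Lemma 3.6. This proves (4) with the factor $(1+\varepsilon)^2$, and we rescale $\varepsilon$. □

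## 4 A General Algorithm for Clustering

We solve a slightly more general problem. An *instance of width $\kappa$* has $\kappa$ unknown centers $\mathbf x=(x_1,\dots,x_\kappa)$ and $n$ items. The cost $F_p(\mathbf x)$ of an item $p$ is a minimum of at most $\kappa$ sums, each of at most $\kappa$ terms $f(y,x_j)$. The goal is to minimize $\sum_pF_p(\mathbf x)$. The problem $\mathcal C_m(f,k)$ has width $\max(km,m^2)$.

### 4.1 Outline

We solve the problem on a small sample by trying its subsets, as in the superset sampling of [16]. The solution is good for all but a few items. We increase the sampling probability of those items and repeat. A sample of size $n^{\Omega(1)}$ permits such large increases that a constant number of rounds suffices. We then merge the solutions.

We evaluate solutions by trimmed means. The *$\alpha$-trimmed mean* of a nonnegative random variable is its mean after probability mass $\alpha$, taken from its largest values, has been moved to zero. An atom may be split. Trimming the largest values is the cheapest way to remove this much mass. If $G(t)$ is the probability of exceeding $t$, the trimmed mean equals $\int_0^\infty\max(G(t)-\alpha,0)\,dt$.

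### 4.2 The Algorithm

Assume $\varepsilon\le1$ and $n\ge3$, and put $\delta=\varepsilon/20$. Take $s$ from Lemma 2.3, $h$ from Theorem 3.7 and the sets $\mathtt{core}(R)$ from the Candidate Property, all for accuracy $\delta$. Put
$$b=2(\kappa s+2),\qquad M_0=\lceil(\kappa^2h+2b)/\delta\rceil .$$
Choose $T$ so that $\kappa$ successive applications of Theorem 3.7 leave $M_0$ indices, and let $N$ bound the sizes of their sets of centers. Finally, put $\lambda=\lceil n^{1/b}\rceil$, $\alpha=\delta/(2T\lambda)$ and $\sigma=\Theta(\alpha^{-2}\log T)$.

```
Algorithm Sample-and-Merge(P, ε)
Inputs : An instance P of width κ, accuracy ε.
Output : A tuple of κ centers.

1. Give every item multiplicity 1.
2. For l = 1 to T do
   (a) Let π be the distribution proportional to the multiplicities.
       Draw σ items from π.
   (b) Let CEN be the union of core(R) over all sets R of at most s
       points that occur in the sampled items.
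   (c) Let x^l be the κ-tuple from CEN that minimizes the α-trimmed
       mean of F_p(x)/π(p) over the sample.
   (d) Over all of P, trim π-mass 2α from the largest values of
       F_p(x^l)/π(p). Let O_l be the set of items that lose more
       than a δ fraction of their mass.
   (e) Multiply the multiplicities of the items in O_l by λ.
3. Find a set M of M_0 rounds and sets C_1, ..., C_κ of at most N
   centers, such that C_j satisfies (4) for x^1_j, ..., x^T_j, with
   accuracy δ, for all weighted sets of at most s points.
4. Return the cheapest tuple in C_1 × ... × C_κ.
```

Figure 2: The clustering algorithm.

### 4.3 Analysis and Proof of Correctness

The sets $\{p:F_p(\mathbf x)>t\pi(p)\}$ belong to a semialgebraic family of constant complexity, which has constant VC-dimension. So with probability at least $2/3$, the sample in every round estimates the mass of each such set to within $\alpha$ [17]. We assume this event.

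**Claim 4.1.** *In every round, $\pi(O_l)\le1/(T\lambda)$ and*
$$\sum_{p\notin O_l}F_p(\mathbf x^l)\le\frac{(1+\delta)^3}{1-\delta}\mathtt{OPT}.$$

*Proof.* The first bound holds because $\delta\,\pi(O_l)\le2\alpha$.

Fix any solution $\mathbf x$. The mean of $F_p(\mathbf x)/\pi(p)$ under $\pi$ is the cost of $\mathbf x$. By the integral formula, the $\alpha$-trimmed sample mean is at most this cost. Fix the trimming and each sampled item's minimizing sum. The trimmed mean then has the form $\sum_jf(Q_j,x_j)$. By Lemma 2.3 and the Candidate Property, each $x_j$ can be replaced by an element of $\mathtt{CEN}$ at a loss of a factor $(1+\delta)^3$.

Thus the $\alpha$-trimmed sample mean for $\mathbf x^l$ is at most $(1+\delta)^3\mathtt{OPT}$. By the integral formula again, so is its $2\alpha$-trimmed mean under $\pi$. Every item outside $O_l$ contributes at least $(1-\delta)F_p(\mathbf x^l)$ to the latter. □

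**Claim 4.2.** *Every item belongs to at most $2b$ of the sets $O_l$.*

*Proof.* Each round multiplies the total multiplicity by at most $1+1/T$. The final total is therefore at most $en\le\lambda^{2b}$. □

**Theorem 4.3.** *If $f$ has the Candidate Property, then Sample-and-Merge returns a $(1+\varepsilon)$-approximate solution with probability at least $2/3$, in time $g(\kappa,\varepsilon)\cdot n$.*

*Proof.* Step 3 has a solution. Apply Theorem 3.7 to the $\kappa$ coordinates in turn, each time within the previous set of indices. Shrinking $M$ only increases $q(y)$, so the earlier inequalities remain valid. By Lemma 2.3, the sets found in Step 3 satisfy (4) for all weighted sets, with the factor $(1+\delta)^2$.

Let $q_j(y)$ be the $h$-th smallest of the numbers $f(y,x^l_j)$, $l\in M$. Obtain $\tilde F_p$ from $F_p$ by replacing each term $f(y,x_j)$ with $q_j(y)$. Fix a minimizing sum in each $\tilde F_p$, and collect the terms belonging to each $j$. By (4), the output costs at most $(1+\delta)^2\sum_p\tilde F_p$.

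For any one term, $f(y,x_j^l)<q_j(y)$ holds for fewer than $h$ indices $l\in M$. So, by Claim 4.2, for all but $\kappa^2h+2b\le\delta M_0$ indices $l\in M$ we have both $p\notin O_l$ and $\tilde F_p\le F_p(\mathbf x^l)$. Claim 4.1 now gives
$$(1-\delta)M_0\sum_p\tilde F_p\le\sum_{l\in M}\sum_{p\notin O_l}F_p(\mathbf x^l)\le M_0\frac{(1+\delta)^3}{1-\delta}\mathtt{OPT}.$$
The approximation ratio is at most $(1+\delta)^5/(1-\delta)^2\le1+\varepsilon$.

We turn to the running time. Computing $\mathtt{core}(R)$ and performing Step 3 both amount to solving first-order formulas of constant size. Since $\sigma=O(n^{2/b})$, Steps 2(b) and 2(c) take time $O(\sigma^{\kappa s+2})=O(n)$. Step 2(d) is a weighted selection. It and the remaining steps take $O(n)$ time. □

This proves Theorem 1.1(a).

**Remark 4.1.** *The function $g$ is computable, since the Candidate Property and Lemma 3.6 are decidable statements for fixed values of their constants. The algorithm also runs in time $g(\kappa,\varepsilon)$ times a fixed polynomial in the Turing model. Each computed center depends algebraically on a bounded number of input points, and the long sums are needed only to within a factor close to one. Thus both halves of Theorem 1.1 hold in a common model.*

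## 5 Necessity of the Candidate Property

Throughout this section, assume that the Candidate Property fails.

### 5.1 A Trade-off over Many Scales

For weighted sets $S,A,B$ and positive integers $a,b$, write
$$\mu(t,t')=\inf_{x\in X}\big(f(S,x)+t'^{-a}f(A,x)+t^bf(B,x)\big).$$

**Lemma 5.1.** *There are positive integers $s,a,b$ and a rational $\gamma\in(0,1]$ with the following property. For every $\eta>0$ there is an integer $K$ such that, for every $\omega\geq 1$, there are a number $\theta\in[0,2]$ and weighted sets $S,A,B$, with at most $s$ points in all, satisfying for all $t,t'\in[1,\omega]$:*

*(i) $\mu(t,t')\ge\theta-\eta$;*

*(ii) $\mu(t,t')<\theta+\eta$ if $t'\ge Kt$;*

*(iii) $\mu(t,t')\ge\theta+\gamma$ if $t\ge Kt'$.*

*Proof.* For $R=\{y_1,\dots,y_s\}$, the *cost vector* of a center $x$ is $(f(y_i,x))_i$. Let $V_R\subseteq\Re^s$ be the set of vectors that are coordinatewise at least some convex combination of cost vectors. Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

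**Claim 5.2.** *There are $s$ and $\varepsilon\in(0,1]$ such that, for every $T$, some $V_R$ contains $T$ positive vectors of which no $s+1$ have a minimum $v$ with $(1+\varepsilon)v\in V_R$.*

*Proof.* Suppose not. We derive the Candidate Property. Fix $\varepsilon$ and $R$. By adding $D$ points, assume that $R$ spans $\Re^D$, and let $s=|R|$. Take the first $j$ centers of a dense sequence in $X$, and add $1/j$ to each coordinate of their cost vectors. For each resulting vector $v$, consider the convex set $\{v'\in V_R:v'\le(1+\varepsilon)v\}$.

Among any $T$ of these sets, some $s+1$ intersect, where $T$ depends only on $s$ and $\varepsilon$. By the theorem of Alon and Kleitman [5], a finite family of convex sets in $\Re^s$ with this property is pierced by a number of points depending only on $T$ and $s$. Each piercing point is at least a convex combination of $s+1$ cost vectors. We obtain a set $C_j$ of bounded size with
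$$\min_{c\in C_j}f(Q,c)\le(1+\varepsilon)\Big(f(Q,x)+\tfrac1j\sum_iw_i\Big)$$
for every weighting $Q$ and each of the first $j$ centers $x$.

Pass to a subsequence on which each member of $C_j$ converges or tends to infinity. For positive weights, the latter have unbounded cost, because $R$ spans. So the limits serve as $\mathtt{core}(R)$ for positive weights, and by continuity for all weights. □

We next make these vectors regular, passing to subsequences that remain as long as we wish. We may assume that each coordinate either varies by a factor of at most $1+\varepsilon/4$ overall, or grows by a factor of at least $T$ at each step, or shrinks by such a factor at each step. Call these sets of coordinates $I^0,I^+,I^-$. Keep every $(s+1)$-th vector. Raise the coordinates in $I^0$ to their maxima, and scale the points so that these equal $1$. The resulting vectors $v^l\in V_R$ satisfy
$$(1+\varepsilon/2)(v^l\wedge v^{l'})\notin V_R\qquad\text{for }l\ne l'.$$

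By separation, each pair has weights $w\ge0$ with $\langle w,v^l\wedge v^{l'}\rangle=1$ and $\langle w,v\rangle\ge1+\varepsilon/2$ on $V_R$. Round the weights on $I^0$ up to multiples of $\varepsilon/(8s)$. By Ramsey's theorem, we may assume that the result is the same for all pairs. Call this weighted set $S$. Its total weight is at most $1+\varepsilon/8$.

From now on, restrict vectors to $I^+\cup I^-$, and define the nonincreasing function
$$\phi(u)=\inf_{x\in X}\Big(f(S,x)+\sum_{i\in I^+\cup I^-}f(y_i,x)/u_i\Big).$$
Since $w_i\le1/(v^l\wedge v^{l'})_i$, we have $\phi(v^l\wedge v^{l'})\ge1+\varepsilon/2$. If an index lies between $l$ and $l'$, its vector shows that $\phi(v^l\vee v^{l'})\le1+\varepsilon/8+s/T$. Keep every second vector. By Ramsey's theorem, we may assume that the latter values all differ by at most $1/T$.

Take the ultraproduct over $T$. We get an infinite sequence over $\mathbb K$ whose coordinates change by infinite factors at each step. Write $v^{l,l'}$ for the vector with the $I^+$ part of $v^{l'}$ and the $I^-$ part of $v^l$. There is a real $\theta\in[0,2]$ such that $\phi(v^{l,l'})$ is infinitely close to $\theta$ for $l<l'$, and is at least $\theta+\varepsilon/4$ for $l>l'$.

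Let $\Omega$ be the set of classes $[u]$ with $\phi(u)\le\theta+\eta$ for some infinitesimal $\eta>0$. It is upward closed, and it is semilinear by Fact 3.3. Choose $l\ge2$ and $l'\ge l+4$ such that all its defining forms have the same signs at $[v^{l,l+1}]$ and $[v^{l',l'+1}]$. Both points lie in $\Omega$. Their hybrid $[v^{l',l+1}]$ does not lie in $\bar\Omega$, because it is strictly below $[v^{l'-1,l+2}]$ and $l'-1>l+2$.

All three points lie in $\mathcal B=\{\xi:\xi<[v^{1,l'+2}]\}$. A wall that involves only $I^+$ or only $I^-$ has the same sign at all three. So, by Lemma 3.4, some wall involves both. Let it occur at $[u]\in\mathcal B$, with coefficient sums $b$ on $I^+$ and $a$ on $I^-$.

Let $A$ and $B$ consist of the points indexed by $I^+$ and $I^-$ respectively, with weights $1/u_i$. Then $\mu(t,t')=\phi(t'^au_+,t^{-b}u_-)$, and the wall has value $ab([t']-[t])$ at this point. Take an infinite $\omega$ with $[\omega]$ sufficiently small, and let $t,t'\in[1,\omega]$.

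- The point lies in $\mathcal B$, so $\mu(t,t')\ge\phi(v^{1,l'+2})$. This gives (i).
- If $t'/t$ is infinite, the point is strictly above a point of $\Omega$. So $\mu(t,t')$ exceeds $\theta$ by at most an infinitesimal.
- If $t/t'$ is infinite, the point is outside $\Omega$. So $\mu(t,t')-\theta$ is positive and not infinitesimal.

By underspill, there is an integer $K_0$ such that $t\ge K_0t'$ implies $\mu(t,t')\ge\theta+1/K_0$. Put $\gamma=1/K_0$. For each real $\eta>0$, underspill also gives an integer $K\ge K_0$ for (ii). For each real $\omega$, the required statement is first-order and true over $\mathbb K$, so it is true over $\Re$. This completes the proof of Lemma 5.1. □

### 5.2 The Reduction

Marx [18] showed that covering planar points by $k$ axis-parallel unit squares is W[1]-hard. Equivalently, it is W[1]-hard to pierce $n$ given unit squares by $k$ points. Replacing coordinates by their ranks, we get the same hardness for piercing $n\ge k$ rectangles with corners in $\{1,\dots,2n\}^2$.

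*Proof of Theorem 1.1(b).* Apply Lemma 5.1 with
$$\eta=\frac{\gamma}{20k},\qquad\Lambda=\max(K,\lceil15n/\eta\rceil),\qquad\omega=\Lambda^{12n+3}.$$
A decision procedure for the reals finds $K$ from $k$ alone. The data $S,A,B,\theta$ solve a fixed first-order formula with rational parameters. So they can be computed, as algebraic numbers of bounded degree, in time polynomial in $\log\omega$ [6].

For an integer interval $[l,r]\subseteq[1,2n]$, define the weighted set
$$W_{[l,r]}=\Lambda^{-a(6r+2)}A+\Lambda^{b(6l-1)}B,$$
where the factors multiply the weights. We use records with three attributes. Each rectangle $I\times I'$ gives the record $(W_I,W_{I'},\emptyset)$. For $i=1,\dots,k$ we add the *anchor*
$$(S+W_{[1,2n]},\ S+W_{[1,2n]},\ S+W_{[i,i]}).$$
Thus $m=\max(3,s)$ suffices.

Suppose that the rectangles can be pierced. By (ii) with $(t,t')=(\Lambda^{6j},\Lambda^{6j+1})$, there is a center $x_j$ such that $f(S,x_j)<\theta+\eta$, and $f(W_I,x_j)\le3/\Lambda$ whenever $j\in I$. If the $i$-th piercing point is $(j,j')$, use the tuple $(x_j,x_{j'},x_i)$. The total cost is at most
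$$3k(\theta+\eta)+3(3k+2n)/\Lambda\le3k\theta+\gamma/5.$$

Conversely, suppose that a solution costs less than $3k\theta+\gamma/2\le7k$. Say that a center $x$ *accepts* $I$ if $f(W_I,x)\le7k$. Suppose $x$ accepts $[l,r]$ and $[l',r']$. Then
$$f(S,x)\ge\mu(\Lambda^{6l'-2},\Lambda^{6r+3})-\eta .$$
This is always at least $\theta-2\eta$, by (i). If $r<l'$, it is at least $\theta+\gamma-\eta$, by (iii).

So each of the $3k$ copies of $S$ costs at least $\theta-2\eta$. Each therefore costs less than $\theta+\gamma/2+6k\eta\le\theta+\gamma-\eta$. Hence no coordinate of a tuple that serves an anchor accepts two disjoint intervals. By the third attribute, the anchors are served by distinct tuples, so all $k$ tuples have this property. The rectangles served by any one tuple then intersect pairwise, and so have a common point.

A $(1+\gamma/(25k))$-approximation distinguishes the two cases. □

## 6 Regression, Flats and Rigid Motions

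In the applications, the dimension $d$ is fixed, and the cost of a point is its residual raised to any fixed rational power $z>0$.

**Lemma 6.1.** *For any affine functions $\ell_1,\dots,\ell_s$ on $\Re^d$, there is a set $C$, of size bounded in terms of $s,d,\varepsilon$, such that every $x$ has a $c\in C$ with $|\ell_i(c)|\le(1+\varepsilon)|\ell_i(x)|$ for all $i$.*

*Proof.* We construct $c$ from $x$ by making a bounded number of choices. First restrict to the common zero set of the functions that vanish at $x$, and discard them. Among the linear parts of the remaining functions $\ell_i/|\ell_i(x)|$, choose a basis of their span of maximum volume. Say it comes from $\ell_1,\dots,\ell_r$, and put $\ell_0=1$. Write $\ell_i=\sum_{j=0}^r\alpha_{ij}\ell_j$. By Cramer's rule, $|\alpha_{ij}\ell_j(x)|\le|\ell_i(x)|$ for $j\ge1$. Hence $|\alpha_{i0}|\le(d+1)|\ell_i(x)|$.

Call $j$ *significant* for $i$ if $|\alpha_{ij}\ell_j(x)|\ge\delta|\ell_i(x)|$. Join $j$ and $j'$ if both are significant for some $i$. In that case $|\ell_j(x)/\ell_{j'}(x)|$ is within a factor $(d+1)/\delta$ of $|\alpha_{ij'}/\alpha_{ij}|$. So for $j\geq 1$ in the component of $0$, the value $\ell_j(x)$ is within a factor $1\pm\delta$ of one of boundedly many numbers. Let $\ell_j(c)$ be that number, and let $\ell_j(c)=0$ for the other $j\geq 1$.

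For each $i$, the significant terms are either all preserved up to $1\pm\delta$ or all erased. Thus $|\ell_i(c)|\le(1+O(d\delta))|\ell_i(x)|$. □

**Corollary 6.2.** *Mixed linear regression, clustering by $k$ flats of a given dimension, and fitting $k$ rigid motions to pairs of points all have linear-time approximation schemes.*

*Proof.* The squared residuals are polynomials, so it remains to verify the Candidate Property. Lemma 6.1 does this whenever the residual is the Euclidean norm of an affine function of the center. This covers regression.

Every flat is the graph of an affine map of small slope over one of boundedly many reference subspaces. The vertical distance to a graph is the norm of an affine function of its coefficients. It is never below the true distance, and it is within a factor $1+\varepsilon$ of that distance when the slope is small. Apply Lemma 6.1 for each reference subspace.

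Every rotation is $U=U_0(I-A)^{-1}(I+A)$, with $U_0$ in a fixed net and $A$ small and skew-symmetric. Put $t'=(I-A)U_0^{-1}t$. The quantity $\|(I+A)p-(I-A)U_0^{-1}q+t'\|$ lies between $1$ and $\sqrt{1+\|A\|^2}$ times the residual $\|Up+t-q\|$. So the same argument applies. □

## 7 Clustering with Spheres

We count hyperplanes as spheres of infinite radius.

**Theorem 7.1.** *Fix $d,k,z$ and $\varepsilon$. Given $n$ weighted points in $\Re^d$, we can find $k$ spheres that minimize $\sum_pw_p\min_i\mathrm{dist}(p,\Sigma_i)^z$ to within a factor $1+\varepsilon$, in randomized $O(n)$ time.*

### 7.1 Linearization

In Pratt's normalization [20], a sphere $\Sigma$ is the zero set of $P(p)=a\|p\|^2+\langle b,p\rangle+e$, where $\|b\|^2-4ae=1$. Its radius is $r=1/(2|a|)$, and the distance to it is
$$\rho(p)=\frac{2|P(p)|}{1+\sqrt{1+4aP(p)}}.\tag{5}$$
In particular $|P|\ge\rho/2$ everywhere, and $|P|\ge\rho$ outside the sphere.

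Put $G=|P|\sqrt{1+(aP/\delta)^2}$. If $|aP|\ge2\delta$, then $G\ge2|P|\ge\rho$. Otherwise (5) gives $G\ge(1-O(\delta))\rho$. In the other direction, $G\le(1+O(\delta))\rho$ when $|aP|\le\delta^2$. When $|aP|>\delta^2$ we have $\rho\ge\delta^2r$, so a $\delta^3r$-net of $\Sigma$ contains a point within distance $(1+\delta)\rho$ of $p$. Such a net has a bounded number $N$ of points.

Let a center be a sphere together with $N$ *marks* $q_1,\dots,q_N$ on it. Charge the point $p$ the residual
$$\min\big(G(p),\|p-q_1\|,\dots,\|p-q_N\|\big).$$
This is always at least $(1-O(\delta))\rho(p)$, and for suitable marks it is at most $(1+O(\delta))\rho(p)$. The square of each entry is a polynomial, so we have an instance of width $k(N+1)$ for a linearizable cost. By Theorem 4.3, it remains to verify the Candidate Property.

### 7.2 Candidate Property

Let $R\subseteq\Re^d$ have bounded size, and let $\eta>0$ be small. Call a length *critical* if it is within a factor $\eta^{-2}$ of the distance between two distinct points of $R$.

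**Claim 7.2.** *There are boundedly many spheres such that any sphere can be replaced by one of them, while $|a|$, and the values of $|P|$ and $\rho$ on $R$, grow by a factor of at most $1+O(\eta)$.*

*Proof.* Put the origin at a point of $R$ nearest to $\Sigma$. Let $\rho_0$ be its distance from $\Sigma$, and let $L=\max(r,\rho_0)$. When we apply Lemma 6.1 below, the variables are the coefficients $(a,b,e)$, and we normalize the result afterwards.

1. *$L$ is critical and $r\ge\eta L$.* In units of the relevant distance, the coefficients lie in a compact set on which $a\ne0$. Apply Lemma 6.1 to the values $P(p)$, and to the differences between the coefficients and the nearest point of a sufficiently fine net. The center $c$ and the radius move by $O(\eta r)$. Hence $\rho/|P|=2r/(r+\|p-c\|)$ changes by a factor $1+O(\eta)$.

2. *$L$ is critical and $r<\eta L$.* All of $R$ is outside $\Sigma$, at distance at least $L$. Use a hyperplane through a net point within $\eta L$ of the center.

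In the other cases, each $p\in R$ is *near*, with $\|p\|<\eta^2L$, or *far*, with $\|p\|>L/\eta^2$. A far point is outside $\Sigma$ and has $\rho(p)\ge(1-O(\eta))\|p\|$.

3. *$L$ is not critical and $\rho_0\ge\eta L$.* Use a hyperplane through the origin. Its distance from a near point is at most $\eta\rho_0$, and from a far point at most $\|p\|$.

4. *$L$ is not critical and $\rho_0<\eta L$.* This case includes hyperplanes. We have $|aP|=O(\eta)$ at near points, including the origin, so $\|b\|=1+O(\eta)$. Apply Lemma 6.1 to $a$, to the values $P(p)$, and to the coordinates of $b-b_0$, where $b_0$ is the nearest point of an $\eta$-net of the unit sphere. Normalizing costs a factor $1+O(\eta)$. By (5), $\rho=(1\pm O(\eta))|P|$ at near points for both spheres. At a far point the new distance is at most $\|p\|+2\eta L$. □

The claim also controls $G$. To handle the marks, choose a bounded set $R^+\supseteq R$ such that every point $q$ at a critical distance from $R$ is within $\eta\,\mathrm{dist}(q,R)$ of $R^+$. Apply the claim to $R^+$, obtaining a new sphere $\Sigma'$.

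For a mark $q$, let $p^+$ be this nearby point of $R^+$ if $\mathrm{dist}(q,R)$ is critical, and the nearest point of $R$ otherwise. Replace $q$ by a point $q'$ of $\Sigma'$ nearest to $p^+$. There are boundedly many choices, and $\|q'-p^+\|\le(1+O(\eta))\|q-p^+\|$.

In the critical case, $q$ moves by $O(\eta)\,\mathrm{dist}(q,R)$. Otherwise each $p\in R$ has $\|p-p^+\|\le\eta^2\|q-p^+\|$ or $\|p-p^+\|\ge\eta^{-2}\|q-p^+\|$. In all cases $\|p-q'\|\le(1+O(\eta))\|p-q\|$ for every $p\in R$. This proves the Candidate Property, and with it Theorem 7.1. □

## 8 Costs without the Candidate Property

The determinant criterion of Gustafson and Kessel [13] charges $(p-c)^TM(p-c)$, where $M$ is positive definite with determinant one. In the plane, give weight $1$ to the points $\pm e_1$ and weight $w$ to the points $\pm e_2$. The optimum is $4\sqrt w$, while the cost of any fixed center stays bounded away from zero as $w\to0$.

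Direct ellipse fitting [12] charges the squared value of a quadratic polynomial whose leading part $ax^2+bxy+cy^2$ satisfies $4ac-b^2=1$. No ellipse contains five points of the parabola $y=x^2$, but the polynomials $a(x^2-y)+y^2/(4a)$ have cost tending to zero on them.

Both costs therefore fall under Theorem 1.1(b). In the last example, records are not needed.

**Theorem 8.1.** *Mixed linear regression whose $k$ coefficient vectors are $3\times3$ matrices of rank at most one is W[1]-hard, with parameter $k$, to approximate within any constant factor.*

*Proof.* We reduce from rectangle piercing again. Index the entries of a matrix $Z$ by $0,1,2$, and let $\Lambda$ be large. To the rectangle $[l_1,r_1]\times[l_2,r_2]$ attach seven affine functions $\ell_0,\dots,\ell_6$:
$$\Lambda(Z_{ii}-1)\quad(i=0,1,2),\qquad\Lambda^{-3r_i-1}Z_{i0},\quad\Lambda^{3l_i-1}Z_{0i}\quad(i=1,2).$$
Create $6k+1$ items, with residuals $|\sum_jt^j\ell_j(Z)|$ for $t=1,\dots,6k+1$.

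For a piercing point $(j_1,j_2)$, use the matrix $(1,\Lambda^{3j_1},\Lambda^{3j_2})^T(1,\Lambda^{-3j_1},\Lambda^{-3j_2})$. If $k$ points pierce all rectangles, every item then has residual at most $(7k)^{7}/\Lambda$.

Conversely, in any solution some matrix serves seven items of each rectangle. If all residuals are below $(2k)^{-C}$ for a suitable constant $C$, interpolation shows that all seven $|\ell_j|$ are at most $1$ for that matrix. One matrix cannot do this for two rectangles with $r_i<l'_i$. It would have $|Z_{i0}Z_{0i}|\le1/\Lambda$, whereas $Z_{i0}Z_{0i}=Z_{00}Z_{ii}\ge(1-1/\Lambda)^2$. So the rectangles can be pierced. Taking $\Lambda$ polynomially large gives any desired gap. □

## 9 Conclusions

For linearizable costs, the behavior of one cluster with a constant number of points decides between a linear-time approximation scheme and W[1]-hardness. The algorithm needs no triangle inequality, no tightness condition and no coreset for $k$ centers.

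Three questions remain open. First, our general hardness theorem concerns records. As Section 2 shows, the boundary for $m=1$ is different, and we have not located it. Second, our constants come from compactness and Ramsey arguments, so the algorithm is not practical, and explicit bounds would be valuable. Third, the rank $D$ is fixed throughout. It would be interesting to know which families of costs allow a running time that is also linear in the dimension, as [16] achieves for $k$-means and $k$-median.
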